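\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm,paralist}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Cp}{\overline{\mathbb{C}}_+}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}
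\newcommand{\bR}{\mathbf{R}}
\newcommand{\bW}{\mathbf{W}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{When are linear differential-algebraic systems with repeated matrix parameters generically controllable?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider systems $\frac{\mathrm d}{\mathrm dt}(Ex)=Ax+Bu$ whose blocks are arbitrary real linear combinations of the identity and of $d\times d$ parameter matrices. Let $\tau$ be the total rank of those parameter coefficients which have rank at least two, capped at the number of block rows. Under the sole assumption $d\geq2\tau^2$ we give necessary and sufficient conditions for genericity of five controllability and three stabilizability concepts. The conditions do not depend on $d$. For rational data, those for controllability can be decided in deterministic polynomial time. The known theorem for unstructured systems is a case with $\tau=0$ and $d=1$. We also settle relative genericity under simultaneous rank bounds on $E$, $A$ and $B$.
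\end{abstract}

\section*{Nomenclature}
\begin{tabular}{lp{12.5cm}}
$\Sigma_{\ell,n,m}$ & $:=\R^{\ell\times n}\times\R^{\ell\times n}\times\R^{\ell\times m}$\\
$\Cp$ & $:=\{\lambda\in\CC\mid\Re\lambda\geq0\}$\\
$\K$ & an algebraic closure of $\CC(s)$; a prime denotes the unique extension of $\mathrm d/\mathrm ds$ to $\K$, whose field of constants is $\CC$\\
$\F$ & either $\CC$ or $\K$\\
$\otimes$ & the Kronecker product\\
$\bM,\ \bM(X)$ & a tuple of matrices and its evaluation, see Definition~\ref{def:tuple}\\
$\delta,\ \rho,\ \tau$ & surplus, rank and repetition number, see Definition~\ref{def:tuple}
\end{tabular}

\section{Introduction}

The subject of this paper is the differential-algebraic equation (DAE)
\begin{align}\label{eq:dae}
\tfrac{\mathrm d}{\mathrm dt}(Ex)=Ax+Bu,\qquad(E,A,B)\in\Sigma_{\ell,n,m}.
\end{align}
For ordinary differential equations, controllability is a generic property~\cite{Won85}. Kirchhoff~\cite{Kir20} and Ilchmann and Kirchhoff~\cite{IK21} determined when this remains true for~\eqref{eq:dae}, with all entries of $E,A,B$ free. The condition is $\ell\leq n+m$ for free initializability and impulse controllability, $\ell\neq n+m$ for behavioural controllability and stabilizability, and $\ell<n+m$ for complete and strong controllability and stabilizability.\footnote{For strong controllability this is the condition of~\cite{IK21}; see the comment after Lemma~\ref{lem:crit}.} Later work treats the reference sets given by $\rk E\leq r$~\cite{IK23} and by a port-Hamiltonian structure~\cite{IKS23}.

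We allow any linear structure. Blocks may be fixed, and one parameter may occur in many places, in $E$, $A$ and $B$ at once. Fix triples $(E_i,A_i,B_i)\in\Sigma_{\ell,n,m}$ for $i=0,\ldots,k$ and an integer $d\geq1$. For $X=(X_1,\ldots,X_k)\in(\R^{d\times d})^k$ put
\[
\bE(X):=E_0\otimes I_d+\sum_{i=1}^kE_i\otimes X_i,
\]
define $\bA(X)$ and $\bB(X)$ likewise, and consider
\begin{align}\label{eq:family}
\tfrac{\mathrm d}{\mathrm dt}\big(\bE(X)x\big)=\bA(X)x+\bB(X)u.
\end{align}
We measure the repetition of parameters by
\begin{align}\label{eq:tau}
\tau:=\min\Big\{\ell,\ \sum_{i\geq1,\ r_i\geq2}r_i\Big\},\qquad r_i:=\rk[E_i,A_i,B_i].
\end{align}
Neither the constant part nor a parameter occurring in a single block contributes to $\tau$. The setting of~\cite{Kir20,IK21} has $d=1$ and $\tau=0$.

The formats alone no longer decide genericity. Their place is taken by the number
\[
\rho(\bM):=\ell+\min_U\Big(\dim\sum_{i=0}^kUM_i-\dim U\Big),
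\]
where $\bM=(M_0,\ldots,M_k)$ consists of matrices with $\ell$ rows and $U$ runs through the subspaces of row vectors. The minimizing subspaces yield a block triangular form of $\bM$. A tuple depending on $s$ is called \emph{rigid} if every simple diagonal block $(R_0,\ldots,R_k)$ of this form satisfies $R_i'=\Phi R_i+R_i\Psi$ with matrices $\Phi,\Psi$ independent of $i$; see Definition~\ref{def:rigid}. Let $\bP:=[s\bE-\bA,\bB]$, and let $\bP_\lambda$ be its value at $s=\lambda$. Consider the conditions
\begin{align*}
(\mathrm F)\quad&\rho([\bE,\bB])=\rho([\bE,\bA,\bB]),\\
(\mathrm I)\quad&\rho\left(\begin{bmatrix}\bE&0&0\\\bA&\bE&\bB\end{bmatrix}\right)=\rho(\bE)+\rho([\bE,\bA,\bB]),\\
(\mathrm H_\Omega)\quad&\bP\text{ is rigid, and }\rho(\bP_\lambda)=\rho(\bP)\text{ for all }\lambda\in\Omega.
\end{align*}

\begin{Theorem}\label{thm:main}
Let $d\geq2\tau^2$. The set of $X\in(\R^{d\times d})^k$ for which~\eqref{eq:family} has a property in the left column is generic if, and only if, the condition in the right column holds.
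\begin{center}\upshape
\begin{tabular}{l|l}
freely initializable & $(\mathrm F)$\\
impulse controllable & $(\mathrm I)$\\
behaviourally controllable & $(\mathrm H_{\CC})$\\
completely controllable & $(\mathrm F)$ and $(\mathrm H_{\CC})$\\
strongly controllable & $(\mathrm I)$ and $(\mathrm H_{\CC})$\\\hline
behaviourally stabilizable & $(\mathrm H_{\Cp})$\\
completely stabilizable & $(\mathrm F)$ and $(\mathrm H_{\Cp})$\\
strongly stabilizable & $(\mathrm I)$ and $(\mathrm H_{\Cp})$
\end{tabular}
\end{center}
If the condition fails, then the property fails on a generic set in the first five rows, and on a nonempty open set in the last three.
\end{Theorem}

No regularity, index or full rank assumption is made. For $\tau=0$ the theorem holds for every $d$, and for $d\geq2\ell^2$ it holds for every structure. The assumption on $d$ cannot be dropped (Example~\ref{ex:skew}).

Section~\ref{sec:gen} contains the block triangular form and a dimension count. In Section~\ref{sec:rank} we determine when a structured polynomial matrix of arbitrary degree generically has no zeros in $\CC$ or in $\Cp$. Sections~\ref{sec:cont} and~\ref{sec:stab} derive Theorem~\ref{thm:main}; the former also gives a deterministic polynomial time test of $(\mathrm F)$, $(\mathrm I)$ and $(\mathrm H_\CC)$ for rational data. In Section~\ref{sec:special} we bound the ranks of $E$, $A$ and $B$ simultaneously. This covers the unstructured case and the reference sets $\rk E\leq r$ of~\cite{IK23}, but not the port-Hamiltonian ones.

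Apart from the papers above, the closest work is the theory of structural controllability begun by Lin~\cite{Lin74}. Criteria for scalar parameters with coefficients of rank one are given in~\cite{CM76,AH82,LM17}, and for regular descriptor systems in Murota's theory of mixed matrices~\cite{Mur00}. Belur and Shankar~\cite{BS19} treat impulse controllability under entrywise degree bounds. Our case $\tau=0$ is close to these results. The main novelty is the case $\tau>0$, for which we know of no earlier criterion of this kind.

Several of our tools have predecessors. The number $\rho$ is the noncommutative rank~\cite{FR04}. That it gives the generic rank is known for coefficients of rank one~\cite{Lov89} and for $d\geq\ell-1$~\cite{DM17}; coefficients of low rank are studied in~\cite{Iwa26}. Rank formulas for the tuples $\bP_\lambda$ detect only those uncontrollable modes which all systems of the family share. Most of our effort goes into the modes which move with $X$.

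\section{Genericity and tuples of matrices: definitions and first properties}\label{sec:gen}

\begin{Definition}[Genericity, see~\cite{Won85,IK23}]
A set $S\subseteq\R^N$ is \emph{generic} if some nonzero real polynomial vanishes on its complement. It is \emph{relative generic} in $\mathcal V\subseteq\R^N$ if it contains a subset of $\mathcal V$ which is relatively Zariski-open and dense in $\mathcal V$ for the Euclidean topology.
\end{Definition}

Generic sets are dense, their complements are nullsets, and they are closed under finite intersections.

\begin{Definition}\label{def:tuple}
A \emph{tuple} is a list $\bM=(M_0,\ldots,M_k)$ of matrices in $\F^{\ell\times q}$. Its evaluation at $X\in(\F^{d\times d})^k$ is
\[
\bM(X):=M_0\otimes I_d+\sum_{i=1}^kM_i\otimes X_i,
\]
and $d$ is called the \emph{size} of $X$. For a subspace $U\subseteq\F^{1\times\ell}$ put $U\bM:=\sum_{i=0}^kUM_i$. The \emph{surplus} of $U$, the \emph{rank} of $\bM$ and the \emph{repetition number} of $\bM$ are
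\begin{gather*}
\delta(U):=\dim U\bM-\dim U,\qquad\rho(\bM):=\ell+\min_U\delta(U),\\
\tau(\bM):=\min\Big\{\ell,\sum_{i\geq1,\ \rk M_i\geq2}\rk M_i\Big\}.
\end{gather*}
We call $\bM$ \emph{expanding} if $\delta(U)>0$ for all $U\neq0$. We call it \emph{simple} if $\ell=q\geq1$, $\delta(\F^{1\times\ell})=0$, and $\delta(U)>0$ for all other $U\neq0$.
\end{Definition}

Transposes and block matrices of tuples are formed coefficientwise. Constant tuples are regarded over $\CC$, and tuples depending on $s$ over $\K$. Note that $\tau(\bM)\neq1$, and that $\tau(\bM)$ does not increase when the number of rows or the ranks of the coefficients decrease.

The next lemma is a decomposition of Dulmage--Mendelsohn type, compare~\cite{IIM94}. Simple tuples are stable representations in the sense of King~\cite{Kin94}.

\begin{Lemma}[Block form]\label{lem:block}
The transpose of a simple tuple is simple. For every tuple $\bM$ there are invertible matrices $S,T$ over $\F$ and $\nu\geq0$ such that
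\begin{align}\label{eq:block}
S\bM T=\begin{bmatrix}\bL&&&&0\\ *&\bR^1\\ \vdots&\ddots&\ddots\\ *&\cdots&*&\bR^\nu\\ *&\cdots&\cdots&*&\bW\end{bmatrix},
\end{align}
where $\bL^\top$ and $\bW$ are expanding and the $\bR^j$ are simple. The blocks $\bL,\bW$ may have no rows or no columns. The number of columns of $\bL$, the orders of the $\bR^j$ and the number of rows of $\bW$ add up to $\rho(\bM)$. The repetition numbers of $\bL^\top$, $\bR^j$ and $\bW$ are at most $\tau(\bM)$.
\end{Lemma}
\begin{proof}
(A) Suppose that $\F^{1\times\ell}\bM=\F^{1\times q}$. Let $Z\neq0$ be a subspace of $\F^q$, put $\bM Z:=\sum_iM_iZ$, and let $U$ be the annihilator of $\bM Z$. Then $U\bM$ annihilates $Z$. Hence $U\neq\F^{1\times\ell}$ and
\begin{align}\label{eq:dual}
\delta(U)\leq q-\ell+\dim\bM Z-\dim Z.
\end{align}
If $\bM$ is simple, this gives $\dim\bM Z\geq\dim Z$. Equality forces $U=0$ and thus $Z=\F^q$. So $\bM^\top$ is simple.

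(B) For any $\bM$ we have $(U+\widetilde U)\bM=U\bM+\widetilde U\bM$ and $(U\cap\widetilde U)\bM\subseteq U\bM\cap\widetilde U\bM$. Therefore
\[
\delta(U+\widetilde U)+\delta(U\cap\widetilde U)\leq\delta(U)+\delta(\widetilde U),
\]
and the minimizers of $\delta$ are closed under sums and intersections. Take a maximal chain $U_0\subsetneq\cdots\subsetneq U_\nu$ of minimizers. Then $U_0$ is the smallest minimizer and $U_\nu$ the largest. Bases adapted to the chains $(U_j)$ and $(U_j\bM)$ give the form~\eqref{eq:block}.

For $U_{j-1}\subseteq U\subseteq U_j$, the surplus of $U/U_{j-1}$ with respect to $\bR^j$ is $\delta(U)-\delta(U_{j-1})$. Since the chain is maximal, $\bR^j$ is simple. In the same way $\bW$ is expanding. The block $\bL$ is the restriction of $\bM$ to $U_0\to U_0\bM$, and every proper subspace of $U_0$ has surplus greater than $\delta(U_0)$. So~\eqref{eq:dual}, applied to $\bL$, shows that $\bL^\top$ is expanding.

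The sum in the statement equals $\dim U_0\bM+\ell-\dim U_0=\rho(\bM)$. Finally, $\bL^\top$ has $\dim U_0\bM\leq\dim U_0\leq\ell$ rows, so the last assertion follows from the monotonicity of $\tau$.
\end{proof}

We now estimate the set on which the rank drops. The method is the classical one of stratifying an incidence variety; see~\cite{Pok25} for a recent use with determinants. Write a row vector $y\in\F^{1\times d\ell}$ as $y=\sum_{b=1}^dy_b\otimes e_b^\top$. Its \emph{support} $\langle y\rangle\subseteq\F^{1\times\ell}$ is the span of $y_1,\ldots,y_d$. The support is \emph{full} if it equals $\F^{1\times\ell}$. For column vectors we transpose.

\begin{Lemma}[Dimension count]\label{lem:count}
Let $d>\tau(\bM)^2/4$.
\begin{enumerate}[(i)]
\item If $\bM$ is expanding, then $\{X\mid\rk\bM(X)<d\ell\}$ has codimension at least two in $(\F^{d\times d})^k$.
\item If $\bM$ is simple, then $\det\bM(X)$ is not the zero polynomial.
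\item If $\bM$ is simple and $d>\ell^2/4$, then outside a set of codimension at least two the left kernel of $\bM(X)$ has dimension at most one, and its nonzero elements have full support.
\end{enumerate}
\end{Lemma}
\begin{proof}
Put $N:=kd^2$. Choose $C\in\F^{\ell\times c}$ with $d>c^2/4$ whose image contains $\im M_i$ for every $i\geq1$ with $\rk M_i\geq2$. This is possible with $c=\tau(\bM)$. For (iii) we take $C=I_\ell$. For $y\neq0$ define
\[
V(y):=\sum_{i=1}^k\langle y\rangle M_i,\qquad
U(y):=\big\{w\in\F^{1\times\ell}\ \big|\ wC\in\langle y\rangle C,\ \ wM_i\in V(y)\text{ for }0\leq i\leq k\big\}.
\]
If $Y$ is the matrix with rows $y_1,\ldots,y_d$, then $y\bM(X)=0$ means
\[
YM_0+\sum_{i=1}^kX_i^\top YM_i=0.
\]
The rows of $X_i^\top Y$ are arbitrary elements of $\langle y\rangle$. So, as $X$ varies, the sum runs through all matrices whose $d$ rows lie in $V(y)$. Suppose the equation has a solution $X$. Then its solutions form an affine space of dimension $N-d\dim V(y)$. Moreover $\langle y\rangle M_0\subseteq V(y)$, whence
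\[
0\neq\langle y\rangle\subseteq U(y)\qquad\text{and}\qquad U(y)\bM=V(y).
\]

The spaces $U(y)$ and $V(y)$ are determined by the subspace $\Gamma:=\langle y\rangle C$ of $\F^{1\times c}$ and the set $J:=\{i\geq1\mid\rk M_i=1,\ \langle y\rangle M_i\neq0\}$. Indeed, a coefficient $M_i$, $i\geq1$, of rank at least two factors through $C$, and for $i\in J$ the space $\langle y\rangle M_i$ is the row space of $M_i$.

Split $\{(X,y)\mid y\neq0,\ y\bM(X)=0\}$ into the finitely many constructible pieces on which $J$, $\dim\Gamma$, $\dim U(y)$ and $\dim V(y)$ are constant. On one piece, $\Gamma$ ranges in a Grassmannian of dimension at most $\lfloor c^2/4\rfloor$. Given $\Gamma$, the vector $y$ lies in a fixed space of dimension $d\dim U(y)$. Hence the piece has dimension at most
\[
\lfloor c^2/4\rfloor+N-d\,\delta(U(y)).
\]
It is invariant under scaling of $y$, so its projection to the $X$-space has dimension smaller by at least one. If $\delta(U(y))\geq1$, the projection therefore has dimension at most $N-2$. This proves (i).

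For simple $\bM$ the remaining pieces have $U(y)=\F^{1\times\ell}$. There $\Gamma=\F^{1\times\ell}C$ is fixed, so these pieces have dimension at most $N$, and their projections have dimension at most $N-1$. This proves (ii).

If $C=I_\ell$, then $U(y)=\langle y\rangle$. So outside a set of dimension at most $N-2$ all nonzero left kernel vectors have full support. They belong to the pieces of dimension at most $N$, and these have fibres of dimension two or more only over a set of dimension at most $N-2$. This proves (iii).
\end{proof}

\section{Rank properties}\label{sec:rank}

We begin with a version of the rank formulas of~\cite{Lov89,DM17} in terms of $\tau$.

\begin{Proposition}[Generic rank]\label{prop:rank}
If $d>\tau(\bM)^2/4$, then the maximal rank of $\bM(X)$ at size $d$ is $d\rho(\bM)$. If $\bM$ is real, this rank is attained on a generic set of real $X$.
\end{Proposition}
\begin{proof}
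The matrix $\bM(X)$ maps $U\otimes\F^{1\times d}$ into $U\bM\otimes\F^{1\times d}$. Its left kernel thus has dimension at least $-d\delta(U)$, and $\rk\bM(X)\leq d\rho(\bM)$. By Lemma~\ref{lem:count} there is an $X$ at which all diagonal blocks of~\eqref{eq:block} have full rank. These ranks add up to $d\rho(\bM)$. So some minor of that order is a nonzero polynomial, which also gives the last assertion.
\end{proof}

The following lemma lets us pass from one size to another. Its proof is the rescaling argument of Murota's combinatorial relaxation~\cite{Mur00}, as used by Hirai~\cite{Hir19} for the Dieudonn\'e determinant.

Let $\mathbb L\subseteq\K$ be a finite extension of $\CC(s)$. It is the field of meromorphic functions of a compact Riemann surface. Let $v_p$ be the order at a point $p$ of this surface. For a nonzero polynomial over $\mathbb L$, let $v_p$ be the least order of its coefficients.

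\begin{Lemma}[Change of size]\label{lem:val}
Let $\bR$ be a square tuple over $\mathbb L$, and let $\Delta_d\in\mathbb L[X]$ be the polynomial $\det\bR(X)$ at size $d$. If $d,D>\tau(\bR)^2/4$ and $\Delta_d\neq0$, then $\Delta_D\neq0$ and $v_p(\Delta_D)/D=v_p(\Delta_d)/d$ for all $p$.
\end{Lemma}
\begin{proof}
Replacing $\bR$ by $S\bR T$, with $S,T$ invertible over $\mathbb L$, adds $v_p(\det S\det T)$ to both quotients. Among the replacements whose entries have no pole at $p$, choose one for which the nonnegative integer $v_p(\Delta_d)$ is least. Its value $\bR_p$ at $p$ is a tuple over $\CC$ with $\tau(\bR_p)\leq\tau(\bR)$.

Suppose that $\delta(U)<0$ for some subspace $U$ and the tuple $\bR_p$. Put $\alpha:=\dim U$ and $\beta:=\dim U\bR_p<\alpha$. After constant changes of bases, the first $\alpha$ rows of every $R_i$ vanish at $p$ outside the first $\beta$ columns. Divide these rows by a function of order one at $p$, and multiply these columns by the same function. No pole at $p$ appears, and $v_p(\Delta_d)$ decreases by $d(\alpha-\beta)$. This contradicts our choice.

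Hence $\rho(\bR_p)$ is the order of $\bR$. By Proposition~\ref{prop:rank}, $\det\bR_p(X)$ is nonzero at both sizes. So $v_p(\Delta_d)=v_p(\Delta_D)=0$.
\end{proof}

\begin{Definition}[Rigid, separated]\label{def:rigid}
A simple tuple $\bR$ of order $r$ over $\K$ is \emph{rigid} if
\begin{align}\label{eq:rigid}
\exists\,\Phi,\Psi\in\K^{r\times r}\ \ \forall\,i\in\{0,\ldots,k\}:\quad R_i'=\Phi R_i+R_i\Psi.
\end{align}
An arbitrary tuple over $\K$ is \emph{rigid} if all simple blocks $\bR^j$ in~\eqref{eq:block} are rigid; this includes the case $\nu=0$. A nonzero polynomial in $\K[X]$ is \emph{separated} if it is the product of an element of $\K$ and a polynomial in $\CC[X]$.
\end{Definition}

Condition~\eqref{eq:rigid} is a system of linear equations for $\Phi$ and $\Psi$. For the polynomial tuples that concern us, Lemma~\ref{lem:gcd} shows that rigidity does not depend on the chosen block form. An irreducible polynomial over $\CC$ stays irreducible over $\K$. Hence a product is separated if, and only if, each factor is.

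\begin{Example}
The scalar tuple $(0,s+1)$ belongs to $\frac{\mathrm d}{\mathrm dt}(X_1x)=-X_1x$. It is rigid, and the mode $-1$ does not depend on $X_1$. The tuple $(0,s,-1)$ belongs to $\frac{\mathrm d}{\mathrm dt}(X_1x)=X_2x$. It is not rigid, and the modes move with $X$. Its rank $\rho$ equals one at every $s=\lambda$, so ranks do not detect these modes.
\end{Example}

For large sizes, the singular loci of an irreducible monic pencil determine it up to similarity; see~\cite[Section~2.1]{HKV18} and the references there. The next proposition is an infinitesimal relative of this fact which holds at an explicit size.

\begin{Proposition}\label{prop:rigid}
Let $\bR$ be a simple tuple over $\K$ and $d>\tau(\bR)^2/4$. Then $\bR$ is rigid if, and only if, $\Delta_d=\det\bR(X)$ is separated.
\end{Proposition}
\begin{proof}
We have $\Delta_d\neq0$ by Lemma~\ref{lem:count}\,(ii). Let the prime act on the coefficients of polynomials in $X$. Jacobi's formula reads $\Delta_d'=\tr\big(\operatorname{adj}(\bR(X))\,\bR'(X)\big)$.

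\smallskip\noindent$\implies$\quad
By~\eqref{eq:rigid}, $\bR'(X)=(\Phi\otimes I_d)\bR(X)+\bR(X)(\Psi\otimes I_d)$. Hence $\Delta_d'=d\tr(\Phi+\Psi)\Delta_d$. The quotient of any two nonzero coefficients of $\Delta_d$ thus has derivative zero, and so lies in $\CC$.

\smallskip\noindent$\impliedby$\quad
Let $r$ be the order of $\bR$, and fix $D>r^2$.

(A) We show that $\Delta_D$ is separated. Choose $\mathbb L$ containing the entries of $\bR$. The orders of a nonzero element of $\mathbb L$ sum to zero. Since $\Delta_d$ is separated, $\sum_pv_p(\Delta_d)=0$, and Lemma~\ref{lem:val} gives $\sum_pv_p(\Delta_D)=0$. Every nonzero coefficient $f$ of $\Delta_D$ satisfies $v_p(f)\geq v_p(\Delta_D)$ for all $p$. Summation forces equality for all $p$. So these coefficients have the same divisor, and their quotients are constant.

(B) We homogenize. The tuple $\widetilde\bR:=(0,R_0,\ldots,R_k)$ is simple and has parameters $X_0,\ldots,X_k$. At size $D$ its determinant is
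\[
\widetilde\Delta=(\det X_0)^r\,\Delta_D(X_0^{-1}X_1,\ldots,X_0^{-1}X_k).
\]
By (A), $\widetilde\Delta'=\gamma\widetilde\Delta$ for some $\gamma\in\K$. As $\widetilde\Delta$ is nonzero and homogeneous of positive degree, its zero set over $\K$ has codimension one. Apply Lemma~\ref{lem:count}\,(iii) to $\widetilde\bR$ and to its transpose. We obtain a point $X$ at which $\widetilde\bR(X)$ has corank one and both kernel vectors have full support. After replacing all $X_i$ by $SX_iT$ with suitable invertible $S,T\in\K^{D\times D}$, the left and right kernel vectors are
\[
y=\sum_{b=1}^re_b^\top\otimes e_b^\top\qquad\text{and}\qquad z=y^\top.
\]

(C) Let $\mathcal X$ be the linear space of all $X$ with $y\widetilde\bR(X)=0$ and $\widetilde\bR(X)z=0$. By (B), the points of corank one form a nonempty Zariski-open subset of $\mathcal X$. At such a point $\operatorname{adj}\widetilde\bR(X)=\alpha zy$ with $\alpha\neq0$, so
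\[
0=\gamma\widetilde\Delta(X)=\widetilde\Delta'(X)=\alpha\,y\widetilde\bR'(X)z.
\]
Hence the linear form $y\widetilde\bR'(X)z$ vanishes on all of $\mathcal X$. For $X_i=\diag(C_i,0)$ with $C_i\in\K^{r\times r}$, this says
\[
\sum_{i=0}^kC_i^\top R_i=0\quad\wedge\quad\sum_{i=0}^kR_iC_i^\top=0\qquad\implies\qquad\sum_{i=0}^k\tr(C_i^\top R_i')=0.
\]
The pairing $\sum_i\tr(C_i^\top M_i)$ of tuples is nondegenerate. The two equations on the left describe exactly the annihilator of the subspace $\{\Phi\bR+\bR\Psi\mid\Phi,\Psi\in\K^{r\times r}\}$. Therefore $\bR'$ belongs to this subspace.
\end{proof}

For the rest of the section, $\bP$ is any tuple of matrices in $\R[s]^{\ell\times q}$, and $\bR^1,\ldots,\bR^\nu$ are the simple blocks of a block form of $\bP$ over $\K$. For $d>\tau(\bP)^2/4$, let $g_d\in\R[s,X]$ be a greatest common divisor of the minors of order $d\rho(\bP)$ of $\bP(X)$. It is nonzero by Proposition~\ref{prop:rank}.

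\begin{Lemma}\label{lem:gcd}
Let $d>\tau(\bP)^2/4$. Then $g_d=\kappa_d\prod_{j=1}^\nu\det\bR^j(X)$ for some $\kappa_d\in\K\setminus\{0\}$. In particular, $\bP$ is rigid if, and only if, $g_d$ is separated.
\end{Lemma}
\begin{proof}
By Gauss's lemma, and since greatest common divisors are preserved by field extensions, $g_d$ is also a greatest common divisor of the minors in $\K[X]$. There we may replace $\bP$ by its block form.

Let $\pi\in\K[X]$ be irreducible. By Lemma~\ref{lem:count}\,(i), each of $\bL(X)$ and $\bW(X)$ has a maximal minor not divisible by $\pi$. Over the localization of $\K[X]$ at $(\pi)$, row operations thus turn $\bL(X)$ into $[I,0]^\top$ and clear the blocks below it. Column operations turn $\bW(X)$ into $[I,0]$ and clear the blocks to its left. The square middle part remains unchanged. So, in this localization, the minors of order $d\rho(\bP)$ generate the same ideal as $\prod_j\det\bR^j(X)$. As $\pi$ was arbitrary, the formula follows. The last assertion follows from Proposition~\ref{prop:rigid}.
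\end{proof}

A \emph{zero} of a polynomial matrix is a point $\lambda\in\CC$ at which its rank is smaller than its rank over $\R(s)$. We come to the main result of this section.

\begin{Proposition}[Generic zeros]\label{prop:zeros}
Let $d\geq2\tau(\bP)^2$.
\begin{enumerate}[(i)]
\item If $\bP$ is rigid, then for generic real $X$ the zeros of $\bP(X)$ are exactly the $\lambda\in\CC$ with $\rho(\bP_\lambda)\neq\rho(\bP)$.
\item If $\bP$ is not rigid, then $\bP(X)$ has a zero for generic real $X$. It has a zero with positive real part for all $X$ in a nonempty open subset of $(\R^{d\times d})^k$.
\end{enumerate}
Hence, for $\Omega\in\{\CC,\Cp\}$, the set of real $X$ for which $\bP(X)$ has no zero in $\Omega$ is generic if, and only if, $(\mathrm H_\Omega)$ holds.
\end{Proposition}
\begin{proof}
(A) The minors of order $d\rho(\bP)$, divided by $g_d$, have no common factor in $\R(X)[s]$. By B\'ezout's identity, the ideal they generate in $\R[s,X]$ contains a nonzero $f\in\R[X]$. Let $a_d\in\R[X]$ be the leading coefficient of $g_d$ with respect to $s$. All minors of larger order vanish identically. If $a_d(X)f(X)\neq0$, it follows that $\bP(X)$ has rank $d\rho(\bP)$ over $\R(s)$, and that
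\begin{align}\label{eq:zeros}
\lambda\text{ is a zero of }\bP(X)\iff g_d(\lambda,X)=0.
\end{align}

(B) Let $\bP$ be rigid. By Lemma~\ref{lem:gcd}, $g_d=c(s)h(X)$ with complex polynomials $c$ and $h$. By~\eqref{eq:zeros}, the zeros of $\bP(X)$ are the roots of $c$ for generic $X$. Thus $\lambda$ is a root of $c$ exactly when the generic rank of $\bP_\lambda(X)$ differs from $d\rho(\bP)$. Since $\tau(\bP_\lambda)\leq\tau(\bP)$, this generic rank is $d\rho(\bP_\lambda)$. This proves (i).

(C) Let $\bP$ not be rigid. Then $g_d$ is not separated, so it has positive degree in $s$. Now~\eqref{eq:zeros} gives the first assertion of (ii). For the second it suffices to find a real $X^\circ$ and $\lambda\in\CC$ with
\begin{align}\label{eq:point}
g_d(\cdot,X^\circ)\neq0,\qquad g_d(\lambda,X^\circ)=0,\qquad\Re\lambda>0.
\end{align}
Indeed, by Rouch\'e's theorem $g_d(\cdot,X)$ then has a root with positive real part for all $X$ near $X^\circ$, and we remove the zero set of $a_df$ from this neighbourhood.

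(D) Suppose $\tau(\bP)=0$. Each scalar variable enters $\bP(X)$ with a coefficient of rank at most one. So all minors, and hence $g_d$, have degree at most one in it. Since $g_d$ is not separated, it has an irreducible real factor $\pi=\alpha+\xi\beta$ which involves both $s$ and a variable $\xi$. Here $\alpha$ and $\beta\neq0$ are polynomials in $s$ and the other variables.

As $\pi$ does not divide $a_d$, the substitution $\xi=-\alpha/\beta$ turns $a_d$ into a nonzero rational function. Choose $s=\lambda>0$ and real values of the other variables such that $\beta$ and this function are nonzero. Together with $\xi=-\alpha/\beta$ they satisfy~\eqref{eq:point}.

(E) Suppose $\tau(\bP)\geq2$. Put $d_0:=\lfloor\tau(\bP)^2/4\rfloor+1$ and $d_1:=d-2d_0$. Then $d_1\geq d_0$. Fix a real $Z$ of size $d_1$ with $a_{d_1}(Z)\neq0$. For a complex $Y$ of size $d_0$, define the real matrices
\[
X_i^\circ:=\diag\left(\begin{bmatrix}\Re Y_i&-\Im Y_i\\\Im Y_i&\Re Y_i\end{bmatrix},Z_i\right).
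\]
They are simultaneously similar to $\diag(Y_i,\overline{Y_i},Z_i)$. The determinants $\det\bR^j(X)$ are invariant under simultaneous similarity and multiplicative on direct sums. Lemma~\ref{lem:gcd} therefore gives
\begin{align}\label{eq:product}
g_d(s,X^\circ)=\kappa\,g_{d_0}(s,Y)\,g_{d_0}(s,\overline Y)\,g_{d_1}(s,Z)
\end{align}
with $\kappa\in\K\setminus\{0\}$ independent of $Y$. If $a_{d_0}(Y)\neq0$, the three polynomials on the right are nonzero. In particular $\kappa\in\CC(s)$.

By Lemma~\ref{lem:gcd}, $g_{d_0}$ is not separated. So it has an irreducible factor $\pi\in\CC[s,Y]$ involving both $s$ and $Y$. Since $\pi$ does not divide $a_{d_0}$, the set $\{\pi=0,\ a_{d_0}\neq0\}$ is open and dense in the irreducible hypersurface $\{\pi=0\}$. The coordinate $s$ is not constant on it. By Chevalley's theorem, $s$ takes all but finitely many complex values there. Choose a point $(\lambda,Y)$ of this set such that $\Re\lambda>0$ and $\lambda$ is not a pole of $\kappa$. Then~\eqref{eq:product} yields~\eqref{eq:point}.
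\end{proof}

\section{Controllability of differential-algebraic systems}\label{sec:cont}

We return to the family~\eqref{eq:family}, with $\bP=[s\bE-\bA,\bB]$ and $\tau$ as in~\eqref{eq:tau}. The repetition numbers of $\bE$, $[\bE,\bB]$, $[\bE,\bA,\bB]$ and $\bP$ are at most $\tau$. The controllability concepts are those of~\cite[Definition~2.1]{BR13}, where free initializability is called controllability at infinity. We need only their algebraic form.

\begin{Lemma}[{Algebraic criteria, \cite[Corollary~4.3]{BR13}, \cite[Proposition~2.1]{IKS23}}]\label{lem:crit}
Let the columns of $Z$ be a basis of $\ker E$. The system~\eqref{eq:dae} is
\begin{enumerate}[(i)]
\item freely initializable if, and only if, $\rk[E,B]=\rk[E,A,B]$;
\item impulse controllable if, and only if, $\rk[E,AZ,B]=\rk[E,A,B]$;
\item behaviourally controllable if, and only if, $[sE-A,B]$ has no zero in $\CC$;
\item completely controllable if, and only if, it is freely initializable and behaviourally controllable;
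\item strongly controllable if, and only if, it is impulse controllable and behaviourally controllable.
\end{enumerate}
\end{Lemma}

In~\cite{Kir20} the criterion for strong controllability has $[AZ,B]$ in place of $[E,AZ,B]$, which leads to a different condition on the formats. We use the corrected criterion, as in~\cite{IKS23}.

\subsection{Free initializability}

\begin{Proposition}\label{prop:F}
Let $d\geq2\tau^2$. If $(\mathrm F)$ holds, then~\eqref{eq:family} is freely initializable for generic $X$. Otherwise it is generically not freely initializable.
\end{Proposition}
\begin{proof}
By Proposition~\ref{prop:rank}, the two ranks in Lemma~\ref{lem:crit}\,(i) generically equal $d$ times the two sides of $(\mathrm F)$.
\end{proof}

\subsection{Impulse controllability}

Condition $(\mathrm I)$ contains $\bE$ twice, so its tuple may have a large repetition number even when $\tau=0$. Lemma~\ref{lem:val} removes this difficulty.

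\begin{Proposition}\label{prop:I}
Let $d\geq2\tau^2$. If $(\mathrm I)$ holds, then~\eqref{eq:family} is impulse controllable for generic $X$. Otherwise it is generically not impulse controllable.
\end{Proposition}
\begin{proof}
Let $\bG$ be the tuple on the left of $(\mathrm I)$. Every system satisfies
\begin{align}\label{eq:toeplitz}
\rk\begin{bmatrix}E&0&0\\A&E&B\end{bmatrix}=\rk E+\rk[E,AZ,B].
\end{align}
By Lemma~\ref{lem:crit}\,(ii) and Proposition~\ref{prop:rank}, it suffices to show that the maximal rank $\mu_d$ of $\bG(X)$ at size $d$ is $d\rho(\bG)$. If $\tau=\ell$, then $\tau(\bG)^2/4\leq\ell^2<d$, and Proposition~\ref{prop:rank} applies directly.

Otherwise $\tau$ is the sum in~\eqref{eq:tau}. Consider
\[
\bM(X):=\big[\bE(X)+s\bA(X),\ s\bB(X),\ s^2I_{d\ell}\big].
\]
For complex $X$, the cokernel of $\bM(X)$ over $\CC[[s]]$ is the cokernel of the first two block columns modulo $s^2$. Comparing coefficients of $1$ and $s$, we see that it has dimension $2d\ell-\rk\bG(X)$ over $\CC$. By the Smith form, this dimension is the least order at $s=0$ of a maximal minor of $\bM(X)$.

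Extend $\bM$ to a square tuple $\bR$ by $n+m$ further rows, each entry of which is a new parameter. The new coefficients have rank one, so $\tau(\bR)\leq\tau$. Expand $\Delta_d=\det\bR(X)$ along the new rows. Their maximal minors are linearly independent polynomials in the new variables. Hence $v_0(\Delta_d)$ is the least order of a maximal minor of $\bM(X)$, minimized over $X$. That is,
\[
v_0(\Delta_d)=2d\ell-\mu_d.
\]
This holds at every size. Lemma~\ref{lem:val} gives $\mu_d/d=\mu_D/D$ for all large $D$, and $\mu_D/D=\rho(\bG)$ by Proposition~\ref{prop:rank}.
\end{proof}

\subsection{Behavioural, complete and strong controllability}

\begin{Proposition}\label{prop:H}
Let $d\geq2\tau^2$. Behavioural controllability of~\eqref{eq:family} is generic if, and only if, $(\mathrm H_\CC)$ holds. Complete controllability is generic if, and only if, $(\mathrm F)$ and $(\mathrm H_\CC)$ hold. Strong controllability is generic if, and only if, $(\mathrm I)$ and $(\mathrm H_\CC)$ hold. If one of these properties is not generic, then its negation is.
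\end{Proposition}
\begin{proof}
For behavioural controllability, combine Lemma~\ref{lem:crit}\,(iii) with Proposition~\ref{prop:zeros}. The other two cases follow from Lemma~\ref{lem:crit}\,(iv),\,(v) and Propositions~\ref{prop:F} and~\ref{prop:I}.
\end{proof}

\subsection{Deciding the conditions}

\begin{Proposition}\label{prop:alg}
For rational triples $(E_i,A_i,B_i)$, the conditions $(\mathrm F)$, $(\mathrm I)$ and $(\mathrm H_\CC)$ can be decided deterministically in time polynomial in the bit length of the triples.
\end{Proposition}
\begin{proof}
The noncommutative rank $\rho$ of a rational tuple is computable in deterministic polynomial time~\cite{IQS18}. This settles $(\mathrm F)$ and $(\mathrm I)$.

For $(\mathrm H_\CC)$ we use the augmented Wong sequences of a system. Let $\mathcal U_0$ be the whole state space, $\mathcal W_0:=\{0\}$, and
\[
\mathcal U_{j+1}:=A^{-1}(E\,\mathcal U_j+\im B),\qquad\mathcal W_{j+1}:=E^{-1}(A\mathcal W_j+\im B),
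\]
where the inverses denote preimages. The first sequence decreases and the second increases. The system is behaviourally controllable if, and only if, the limit of the first is contained in the limit of the second~\cite[Section~6]{BR13}.

Consider the equations $Ex_{h+1}=Ax_h+Bu_h$. The space $\mathcal U_j$ consists of the components $x_0$ of the solutions for $0\leq h<j$. The space $\mathcal W_j$ consists of the components $x_0$ of the solutions for $-j\leq h<0$ with $x_{-j}=0$. Imposing both sets of equations gives $\mathcal U_j\cap\mathcal W_j$. Each of these spaces thus has the form $\Pi\ker Q$ with a coordinate projection $\Pi$, and its dimension is $\rk\left[\begin{smallmatrix}Q\\\Pi\end{smallmatrix}\right]-\rk Q$.

For the family~\eqref{eq:family} and $j\leq n+1$, both matrices are evaluations of rational tuples of polynomial size which do not depend on $d$. For large $d$ and generic $X$, Proposition~\ref{prop:rank} shows that each dimension is $d$ times a difference of two numbers $\rho$. In particular, it lies in $\{0,d,\ldots,nd\}$. So both sequences have reached their limits at $j=n$. By Proposition~\ref{prop:H}, $(\mathrm H_\CC)$ is equivalent to the generic equality $\dim\mathcal U_n=\dim(\mathcal U_n\cap\mathcal W_n)$ for large $d$. This is decided by computing four numbers $\rho$.
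\end{proof}

\begin{Remark}
For $d=1$ and unrestricted $\tau$, deciding generic controllability is at least as hard as symbolic determinant identity testing. Indeed, for a square tuple $\bM$ the system $\dot x=\bM(X)u$ is generically controllable exactly when $\det\bM(X)\neq0$. A deterministic polynomial time test would imply circuit lower bounds~\cite{KI04}.
\end{Remark}

\section{Stabilizability of differential-algebraic systems}\label{sec:stab}

\begin{Lemma}[{Algebraic criteria, \cite[Corollary~4.3]{BR13}, \cite[Proposition~2.2]{IKS23}}]\label{lem:stab}
The system~\eqref{eq:dae} is behaviourally stabilizable if, and only if, $[sE-A,B]$ has no zero in $\Cp$. It is completely (strongly) stabilizable if, and only if, it is freely initializable (impulse controllable) and $\rk[\lambda E-A,B]=\rk[E,A,B]$ for all $\lambda\in\Cp$.
\end{Lemma}

\begin{Proposition}\label{prop:stab}
Let $d\geq2\tau^2$. Behavioural stabilizability of~\eqref{eq:family} is generic if, and only if, $(\mathrm H_{\Cp})$ holds. Complete stabilizability is generic if, and only if, $(\mathrm F)$ and $(\mathrm H_{\Cp})$ hold. Strong stabilizability is generic if, and only if, $(\mathrm I)$ and $(\mathrm H_{\Cp})$ hold. If one of these properties is not generic, then it fails on a nonempty open set.
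\end{Proposition}
\begin{proof}
The behavioural case is Proposition~\ref{prop:zeros}. For the other two, note that every system satisfies
\[
\rk[E,B]\leq\rk[E,AZ,B]\leq\rk_{\R(s)}[sE-A,B]\leq\rk[E,A,B].
\]
To see the middle inequality, complete $Z$ to an invertible matrix $[Y,Z]$ and let $s\to\infty$ in $[s^{-1}(sE-A)Y,\,-AZ,\,B]$. By Lemma~\ref{lem:stab}, complete (strong) stabilizability is therefore the conjunction of behavioural stabilizability and free initializability (impulse controllability). Now apply Propositions~\ref{prop:F} and~\ref{prop:I}.
\end{proof}

Propositions~\ref{prop:F}, \ref{prop:I}, \ref{prop:H} and~\ref{prop:stab} together prove Theorem~\ref{thm:main}.

\section{Special families}\label{sec:special}

\subsection{Bounded ranks}

\begin{Corollary}\label{cor:ranks}
Let $0\leq e,a\leq\min\{\ell,n\}$ and $0\leq b\leq\min\{\ell,m\}$, and put
\[
\mathcal V:=\{(E,A,B)\in\Sigma_{\ell,n,m}\mid\rk E\leq e,\ \rk A\leq a,\ \rk B\leq b\}.
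\]
\begin{enumerate}[(i)]
\item Free initializability is relative generic in $\mathcal V$ if, and only if, $a=0$ or $\ell\leq e+b$.
\item Impulse controllability is relative generic in $\mathcal V$ if, and only if, $e+a\leq n$ or $\ell\leq n+b$.
\item Behavioural controllability, and likewise behavioural stabilizability, is relative generic in $\mathcal V$ if, and only if,
\[
e=0\quad\vee\quad\big(\ell\neq n+b\ \wedge\ a\geq\min\{n,\ell-b\}\big).
\]
\end{enumerate}
For the two complete concepts the criterion is the conjunction of those in (i) and (iii). For the two strong concepts it is the conjunction of those in (ii) and (iii).
\end{Corollary}
\begin{proof}
(A) Parametrize $\mathcal V$ by $E=F_EY_E$, $A=F_AY_A$, $B=F_BY_B$ with inner dimensions $e,a,b$. A nonempty relatively Zariski-open subset of $\mathcal V$ has a generic preimage. So it is dense in $\mathcal V$, and finitely many such subsets intersect. The properties in Lemma~\ref{lem:crit}\,(i)--(iii) are equations between ranks of matrices which are affine in $(E,A,B)$; see~\eqref{eq:toeplitz} and the proof of Proposition~\ref{prop:alg}. These ranks are constant on such a subset. Hence each of these properties is relative generic exactly when it holds for almost all values of the factors.

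(B) Fix $Y_E,Y_A,Y_B$ generically and then vary $F_E,F_A,F_B$. Almost everywhere we find
\begin{gather*}
\rk[E,B]=\min\{\ell,e+b\},\qquad\rk[E,A,B]=\min\{\ell,e+a+b\},\\
\rk[E,AZ,B]=\min\big\{\ell,\ e+b+\min\{a,n-e\}\big\}.
\end{gather*}
This gives (i) and (ii).

(C) Fix $F_E,F_A,F_B,Y_B$ generically, and put $\ell_0:=\ell-b$ and $p:=\min\{\ell_0,e+a\}$. Pass to the quotient by $\im B$ and delete zero rows. The zeros of $[sE-A,B]$ become those of a $p\times n$ pencil $s\widehat F_EY_E-\widehat F_AY_A$, where
\[
\rk[\widehat F_E,\widehat F_A]=p,\qquad\rk\widehat F_E=\min\{\ell_0,e\},\qquad\rk\widehat F_A=\min\{\ell_0,a\}.
\]
With the entries of $Y_E$ and $Y_A$ as parameters, this is a tuple $\bP$ with $\tau(\bP)=0$. So Proposition~\ref{prop:zeros} applies with $d=1$.

For $\bP$, and for $\bP_\lambda$ with $\lambda\neq0$, every $U\neq0$ has surplus $n-\dim U$. Hence $\rho(\bP)=\rho(\bP_\lambda)=\min\{p,n\}$, whereas $\rho(\bP_0)=\min\{\ell_0,a,n\}$. These numbers agree exactly when $e=0$ or $a\geq\min\{\ell_0,n\}$. Assume that they agree.
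\begin{itemize}
\item If $e=0$, then $\bP$ is constant and hence rigid.
\item If $e\geq1$ and $\ell_0\neq n$, then $p\neq n$. So $\delta$ has a unique minimizer, there is no simple block, and $\bP$ is rigid.
\item If $e\geq1$ and $\ell_0=n$, then $\bP$ is simple, $\widehat F_A$ is invertible and $\widehat F_E\neq0$. The determinant specializes to $\pm(1-s\xi)$ with a free scalar $\xi$. It is not separated, so $\bP$ is not rigid.
\end{itemize}
Thus $(\mathrm H_\CC)$ and $(\mathrm H_{\Cp})$ are both equivalent to the condition in (iii). If it holds, behavioural controllability holds almost everywhere by Fubini's theorem. Otherwise even behavioural stabilizability fails for a set of factors of positive measure, so it is not relative generic. This proves (iii). The remaining concepts are conjunctions of those treated.
\end{proof}

For maximal $a$ and $b$, the set $\mathcal V$ is the reference set $\rk E\leq e$ of~\cite{IK23}. If $e$ is maximal too, then the criteria (i), (ii) and (iii) become $\ell\leq n+m$, $\ell\leq n+m$ and $\ell\neq n+m$. This is the theorem of~\cite{Kir20,IK21}.

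\subsection{Repeated parameters}

\begin{Example}[Networks of identical descriptor systems]
Fix coupling matrices $C_j\in\R^{n\times n}$ and input matrices $D_h\in\R^{n\times m}$. Consider
\[
\tfrac{\mathrm d}{\mathrm dt}\big((I_n\otimes X_E)x\big)=\Big(I_n\otimes X_A+\sum_jC_j\otimes X_j\Big)x+\sum_h(D_h\otimes Y_h)u
\]
with parameters $X_E,X_A,X_j,Y_h$ of size $d\geq2n^2$. Let $U_*$ be the common left kernel of all products $C_{j_1}\cdots C_{j_t}D_h$, $t\geq0$. Complete controllability is generic if, and only if, $U_*=0$.

Indeed, $(\mathrm F)$ holds because $X_E$ is generically invertible. For $\bP$ and every $\bP_\lambda$ we have
\[
\delta(U)=\dim\Big(U+\sum_jUC_j\Big)-\dim U+\dim\sum_hUD_h\geq0.
\]
Equality implies that $U$ annihilates all the above products. If $U_*=0$, all these tuples are therefore expanding, and $(\mathrm H_\CC)$ holds. If $U_*\neq0$, then $U_*\otimes\R^{1\times d}$ defines a subsystem without input.
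\end{Example}

\begin{Example}[The size cannot be arbitrary]\label{ex:skew}
Let $\ell=m=3$ and $n=1$, and consider
\[
\tfrac{\mathrm d}{\mathrm dt}\left(\begin{bmatrix}X_1\\X_2\\X_3\end{bmatrix}x\right)=\begin{bmatrix}X_4\\X_5\\X_6\end{bmatrix}x+\begin{bmatrix}0&X_7&X_8\\-X_7&0&X_9\\-X_8&-X_9&0\end{bmatrix}u.
\]
Here $\tau=3$. For $[\bE,\bB]$, $\bP$ and every $\bP_\lambda$, subspaces of dimension $1,2,3$ have surplus $2,2,1$, respectively. So $(\mathrm F)$ and $(\mathrm H_\CC)$ hold, and complete controllability is generic for $d\geq18$.

For $d=1$, the row $w=(X_9,-X_8,X_7)$ annihilates $\bB(X)$. Generically, $w\bA(X)/w\bE(X)$ is then a zero of $\bP(X)$. Behavioural controllability thus fails generically, although $\ell<n+m$ and no coefficient has rank above two.
\end{Example}

\section{Outlook}

We do not know the least size at which Theorem~\ref{thm:main} holds for a given $\tau$. The quadratic bound comes from the Grassmannians in Lemma~\ref{lem:count}. For the generic rank alone, a bound linear in the number of rows is known~\cite{DM17}, and it would be interesting to have one for the moving zeros as well. Another question concerns reference sets defined by nonlinear equations, such as the port-Hamiltonian ones of~\cite{IKS23}, in combination with repeated parameters. Theorem~\ref{thm:main} does not cover these.

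\begin{thebibliography}{HKV18}

\bibitem[AH82]{AH82} B.~D.~O. Anderson and H.-M. Hong. Structural controllability and matrix nets. \emph{International Journal of Control}, 35:397--416, 1982.

\bibitem[BR13]{BR13} T. Berger and T. Reis. Controllability of linear differential-algebraic systems -- a survey. In \emph{Surveys in Differential-Algebraic Equations I}, pages 1--61. Springer, 2013.

\bibitem[BS19]{BS19} M.~N. Belur and S. Shankar. The persistence of impulse controllability. \emph{Mathematics of Control, Signals, and Systems}, 31:487--501, 2019.

\bibitem[CM76]{CM76} J.-P. Corfmat and A.~S. Morse. Structurally controllable and structurally canonical systems. \emph{IEEE Transactions on Automatic Control}, 21:129--131, 1976.

\bibitem[DM17]{DM17} H. Derksen and V. Makam. Polynomial degree bounds for matrix semi-invariants. \emph{Advances in Mathematics}, 310:44--63, 2017.

\bibitem[FR04]{FR04} M. Fortin and C. Reutenauer. Commutative/noncommutative rank of linear matrices and subspaces of matrices of low rank. \emph{S\'eminaire Lotharingien de Combinatoire}, 52:B52f, 2004.

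\bibitem[Hir19]{Hir19} H. Hirai. Computing the degree of determinants via discrete convex optimization on Euclidean buildings. \emph{SIAM Journal on Applied Algebra and Geometry}, 3:523--557, 2019.

\bibitem[HKV18]{HKV18} J.~W. Helton, I. Klep, and J. Vol\v{c}i\v{c}. Geometry of free loci and factorization of noncommutative polynomials. \emph{Advances in Mathematics}, 331:589--626, 2018.

\bibitem[IIM94]{IIM94} H. Ito, S. Iwata, and K. Murota. Block-triangularizations of partitioned matrices under similarity/equivalence transformations. \emph{SIAM Journal on Matrix Analysis and Applications}, 15:1226--1255, 1994.

\bibitem[IK21]{IK21} A. Ilchmann and J. Kirchhoff. Differential-algebraic systems are generically controllable and stabilizable. \emph{Mathematics of Control, Signals, and Systems}, 33:359--377, 2021.

\bibitem[IK23]{IK23} A. Ilchmann and J. Kirchhoff. Relative genericity of controllability and stabilizability for differential-algebraic systems. \emph{Mathematics of Control, Signals, and Systems}, 35:45--76, 2023.

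\bibitem[IKS23]{IKS23} A. Ilchmann, J. Kirchhoff, and M. Schaller. Port-Hamiltonian descriptor systems are relative generically controllable and stabilizable. arXiv:2302.05156, 2023.

\bibitem[IQS18]{IQS18} G. Ivanyos, Y. Qiao, and K.~V. Subrahmanyam. Constructive non-commutative rank computation is in deterministic polynomial time. \emph{Computational Complexity}, 27:561--593, 2018.

\bibitem[Iwa26]{Iwa26} Y. Iwamasa. Blow-up size for the noncommutative rank of linear symbolic matrices with low-rank coefficients. arXiv:2611.31963, 2026.

\bibitem[KI04]{KI04} V. Kabanets and R. Impagliazzo. Derandomizing polynomial identity tests means proving circuit lower bounds. \emph{Computational Complexity}, 13:1--46, 2004.

\bibitem[Kin94]{Kin94} A.~D. King. Moduli of representations of finite dimensional algebras. \emph{Quarterly Journal of Mathematics}, 45:515--530, 1994.

\bibitem[Kir20]{Kir20} J. Kirchhoff. \emph{Linear differential-algebraic systems are generically controllable}. Bachelor thesis, arXiv:2010.09405, 2020.

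\bibitem[Lin74]{Lin74} C.-T. Lin. Structural controllability. \emph{IEEE Transactions on Automatic Control}, 19:201--208, 1974.

\bibitem[LM17]{LM17} F. Liu and A.~S. Morse. A graphical characterization of structurally controllable linear systems with dependent parameters. arXiv:1707.08243, 2017.

\bibitem[Lov89]{Lov89} L. Lov\'asz. Singular spaces of matrices and their application in combinatorics. \emph{Boletim da Sociedade Brasileira de Matem\'atica}, 20:87--99, 1989.

\bibitem[Mur00]{Mur00} K. Murota. \emph{Matrices and Matroids for Systems Analysis}. Springer, Berlin, 2000.

\bibitem[Pok25]{Pok25} V. Pokidkin. Irreducibility of determinants, and Esterov's conjecture on $\mathcal A$-discriminants. arXiv:2501.14628, 2025.

\bibitem[Won85]{Won85} W.~M. Wonham. \emph{Linear Multivariable Control: A Geometric Approach}. Springer, New York, 1985.

\end{thebibliography}

\end{document}
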